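# A short proof of slow convergence for estimates of the expectation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the estimation of the expectation $m$ of an integer valued random variable $X$ from $n$ independent observations. Antos showed that, given estimates $\{m_n\}$ and positive numbers $a_n=o(n^{-(p-1)/p})$, some distribution with $\mathbf E\{|X|^p\}<\infty$ satisfies

$$\limsup_{n\to\infty}\mathbf P\{|m_n-m|>a_n\}\ge\frac12 .$$

For $p=1$ this says that a finite expectation guarantees no rate at all. His proof averages over an infinite hypercube of distributions. We give a direct proof for all $p\ge1$, which uses only a geometric series and the union bound: wait until the estimate is accurate, move a little mass far to the right, and repeat. A separate short argument improves the constant $1/2$ to $1$.

## 1 Introduction

Let $X_1,X_2,\ldots$ be independent observations from an unknown distribution $\mu$ on the integers, with finite expectation

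$$m(\mu)=\sum_j j\mu(j).$$

An estimate is an arbitrary real function $m_n=m_n(X_1,\ldots,X_n)$. We write $\mathbf P_\mu$ and $\mathbf E_\mu$ to show which distribution is sampled. Let $\mathcal N=\{0,1,2,\ldots\}$, and let $\delta_j$ be the unit mass at $j$. For $p\ge1$, let $\mathcal D^p$ be the class of distributions with $\sum_j|j|^p\mu(j)<\infty$, and put

$$r_n=n^{-\frac{p-1}{p}}=\frac{n^{1/p}}{n}.$$

For $1\le p\le2$, the sample average has expected error $O(r_n)$ at each member of $\mathcal D^p$ (von Bahr and Esseen [4]). One may ask whether another estimate attains a prescribed faster rate, if the constant is allowed to depend on the distribution. Antos [1] proved that none does. At a fixed sample size, a lower bound follows by comparing two distributions. The difficulty is to find a *single* distribution that is bad for infinitely many sample sizes.

Antos finds it by randomization. In Section 2 we build it directly, one atom at a time. Section 3, which is not needed for his theorems, gives the best value of the constant. Neither proof relies on any of the cited results.

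## 2 Lower bound on the rate of convergence

The following statement contains both lower bounds of [1]. Its case $p=1$, where $r_n=1$, gives Theorem 1 there, and the general case gives Theorem 3.

**Theorem 1** (Antos [1]) *Let $p\ge1$, let $\{m_n\}$ be any sequence of estimates, and let $a_n=o(r_n)$ be positive. Then there is a distribution $\mu\in\mathcal D^p$ on $\mathcal N$ with*

$$\limsup_{n\to\infty}\mathbf P_\mu\{|m_n-m(\mu)|>a_n\}\ge\frac12. \tag{1}$$

*Equivalently, for every $\epsilon>0$ this probability exceeds $1/2-\epsilon$ infinitely often.*

REMARK. The theorem also applies to $\sqrt{a_nr_n}=o(r_n)$ in place of $a_n$, and by Markov's inequality

$$\frac{\mathbf E_\mu\{|m_n-m(\mu)|\}}{a_n}\ge\sqrt{\frac{r_n}{a_n}}\;\mathbf P_\mu\{|m_n-m(\mu)|>\sqrt{a_nr_n}\}.\quad\square$$

Since $r_n/a_n\to\infty$, Corollaries 1 and 2 of [1] follow:

**Corollary 1** *Under the assumptions of Theorem 1, some $\mu\in\mathcal D^p$ on $\mathcal N$ satisfies*

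$$\limsup_{n\to\infty}\frac{\mathbf E_\mu\{|m_n-m(\mu)|\}}{a_n}=\infty.\quad\square$$

REMARK. The closest earlier argument is that of [1]; see Antos and Kontoyiannis [2] for a version covering other functionals. We keep its rare, distant atoms, with masses and positions of the same kind. In [1] the critical sample sizes are fixed in advance and each atom gets a random sign. A lemma then computes the conditional law of a sign given the sample, derives a two-point bound, and passes to one distribution by Fatou's lemma.

Here each sample size is chosen *after* the estimate has become accurate for the distribution built so far. We then know where the estimate lies, and can always push the mean away from it in the same direction. Later steps only push it further. This removes the hypercube, the randomization, the conditional probabilities and Fatou's lemma. The atoms need not be distinct, and one construction serves every $p$. $\square$

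REMARK. The general ideas involved are old. That a small distant mass moves the mean without showing up in the sample goes back to Bahadur and Savage [3]. For the resulting bound at a fixed sample size under a moment condition, see Devroye, Lerasle, Lugosi and Oliveira [5, Theorem 3.1]. Accumulating ever smaller perturbations is the gliding hump method of analysis. Mossel and Ohannessian [7] use a coupling construction to defeat estimates of the missing mass. First disposing of procedures that already fail on a simple distribution is also a familiar step (see, for example, Hanneke and Moran [6]). We have not found the proof below in the literature. $\square$

PROOF OF THEOREM 1. If some finitely supported distribution on $\mathcal N$ satisfies (1), we are done. Otherwise every such distribution $\nu$ has

$$\mathbf P_\nu\{m_n\le m(\nu)+a_n\}>\frac12 \tag{2}$$

for all large $n$.

Start with $\mu_1=\delta_0$ and $n_0=0$. Given the finitely supported $\mu_k$, take $n_k>n_{k-1}$ so large that (2) holds for $\nu=\mu_k$, $n=n_k$, and that

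$$2a_{n_k}<2^{-k}r_{n_k}. \tag{3}$$

Obtain $\mu_{k+1}$ from $\mu_k$ by moving mass $q_k$ from $0$ to the point $l_k$, where

$$q_k=\frac{2^{-k}}{n_k},\qquad l_k=\lceil n_k^{1/p}\rceil. \tag{4}$$

As $\sum_{k\ge1}q_k\le1$, there is always enough mass at $0$. Making all the moves gives

$$\mu=\Big(1-\sum_{k\ge1}q_k\Big)\delta_0+\sum_{k\ge1}q_k\delta_{l_k},$$

and $\mu\in\mathcal D^p$ because $q_kl_k^p\le 2^p2^{-k}$.

Every move increases the mean, and the $k^{\rm th}$ increases it by $q_kl_k\ge2^{-k}r_{n_k}$. So by (3),

$$m(\mu)>m(\mu_k)+2a_{n_k}. \tag{5}$$

On the other hand, the total mass moved between $\mu_k$ and $\mu$ is only $\sum_{j\ge k}q_j\le2^{1-k}/n_k$. Thus an observation from $\mu_k$ can be coupled with one from $\mu$ so that they differ with probability at most $2^{1-k}/n_k$. By the union bound, $n_k$ independent such pairs give two samples that differ with probability at most $2^{1-k}$. Using (5), this coupling and (2) in turn,

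$$
\begin{aligned}
\mathbf P_\mu\{|m_{n_k}-m(\mu)|>a_{n_k}\}
&\ge\mathbf P_\mu\{m_{n_k}\le m(\mu_k)+a_{n_k}\}\\
&\ge\mathbf P_{\mu_k}\{m_{n_k}\le m(\mu_k)+a_{n_k}\}-2^{1-k}\\
&>\frac12-2^{1-k}.
\end{aligned}
$$

Letting $k\to\infty$ proves (1). $\square$

## 3 Probability of a large error

The previous section completes the proof of the lower bounds of [1]. It is natural to ask whether the constant $1/2$ in them is the best one. It can be raised to $1$:

**Theorem 2** *Let $p\ge1$ and let $a_n=o(r_n)$ be positive. There are sample sizes $n_1<n_2<\cdots$ such that, for any sequence $\{m_n\}$ of estimates, some $\mu\in\mathcal D^p$ on $\mathcal N$ satisfies*

$$\sum_{k\ge1}\mathbf P_\mu\{|m_{n_k}-m(\mu)|\le a_{n_k}\}<\infty .$$

*In particular, the limit superior in (1) equals $1$ for this $\mu$.*

REMARK. Apply the theorem to $\sqrt{a_nr_n}$ and use the Borel–Cantelli lemma. This gives a distribution in $\mathcal D^p$ under which $|m_{n_k}-m(\mu)|/a_{n_k}\to\infty$ almost surely. $\square$

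REMARK. For this refinement we do borrow the randomization of [1]. The change is that each atom has many possible positions instead of two, which makes the probabilities of success summable. $\square$

PROOF OF THEOREM 2. Take any increasing sequence $\{n_k\}$ of positive integers satisfying (3), and define $q_k,l_k$ by (4). Let $K_1,K_2,\ldots$ be i.i.d., equal to $k\ge1$ with probability $q_k$ and to $0$ otherwise. For $u=(u_1,u_2,\ldots)$ with $u_k\in\{1,\ldots,k^2\}$, put $X_i=u_{K_i}l_{K_i}$, where $u_0=l_0=0$. The common distribution $\mu_u$ of the $X_i$ has $p^{\rm th}$ moment at most $2^p\sum_kk^{2p}2^{-k}<\infty$, and

$$m(\mu_u)=\sum_{k\ge1}u_kq_kl_k.$$

Replace $u$ by a random vector $U$ with independent, uniformly distributed coordinates, independent of the $K_i$. Fix $k$, and condition on all the $K_i$ and on all $U_j$ with $j\ne k$. Outside an event of probability at most $n_kq_k=2^{-k}$, none of $K_1,\ldots,K_{n_k}$ equals $k$, and then the conditioning determines $m_{n_k}$. But $m(\mu_U)$ is still uniform on $k^2$ points with spacing $q_kl_k>2a_{n_k}$, at most one of which is within $a_{n_k}$ of $m_{n_k}$. Hence

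$$\mathbf P\{|m_{n_k}-m(\mu_U)|\le a_{n_k}\}\le2^{-k}+k^{-2}.$$

The right side is summable. By Tonelli's theorem, the series

$$\sum_{k\ge1}\mathbf P_{\mu_u}\{|m_{n_k}-m(\mu_u)|\le a_{n_k}\}$$

has a finite average over $u$, so it is finite for almost every $u$. $\square$
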